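# A Short Proof of Super-Linear Convergence for the Safeguarded BFGS and Broyden Variable Metric Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian and Burke gave conditions under which the variable metric proximal point algorithm for a maximal monotone operator $T$ on $\mathbb R^n$ converges super-linearly with safeguarded BFGS or Broyden updates. We give a short, self-contained proof of both of their theorems, including the bounds on the matrices and their inverses. All of our assumptions are among theirs. The operator $T^{-1}$ has derivative $J$ at the origin with a quadratic remainder, and the relative errors in the proximal steps are summable. Eventually the proximation parameter is a constant $\lambda>6\|J\|$ and the threshold of the safeguard is at least $1/6$. For the BFGS update $J$ is symmetric, and for the Broyden update $\lambda>16\|J\|$. The proof also replaces an invalid step in the original BFGS argument.

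**Key Words** maximal monotone operator, proximal point algorithm, variable metric, BFGS update, Broyden update, super-linear convergence

## 1 INTRODUCTION

In [3], Burke and Qian introduced the variable metric proximal point algorithm (VMPPA) for the inclusion

$$0\in T(z),$$

where $T$ is maximal monotone, and gave conditions for its global linear convergence. In [4] they developed a local theory for the BFGS and Broyden updates, taking linear convergence as a hypothesis. The two theories are combined in [10]. There, a secant matrix is used only if it passes a test and is replaced by the identity otherwise. Theorems 3.1 and 3.2 of [10] state that, under a quadratic growth condition on $T^{-1}$ and conditions on the parameters, the test is eventually always passed, the matrices and their inverses are bounded, and convergence is super-linear.

In this paper we prove these two theorems directly, under a subset of the original hypotheses (see Section 3.1). The only earlier proofs known to us are those in [10]. They call on the linear convergence theorem of [3] and on three theorems and two lemmas of [4]. We use none of these results. Once the algorithm is defined, only elementary linear algebra is needed.

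Three observations make the proof short.

1. The hypothesis on the threshold of the test gives a contraction factor of $0.95$ in a few lines.
2. Up to summable errors, each update acts on the matrix error as an orthogonal projection. Consecutive matrices therefore differ by $o(1)$.
3. For bounded matrices that vary this slowly, the secant equation and the contraction make the *proposed* step asymptotically a Newton step, whether or not it is taken.

For the BFGS update, the third observation gives acceptance and super-linear convergence together. It also repairs the acceptance argument of [10], which uses an incorrect norm identity (see the remark after Theorem 3.1). We have not found this argument elsewhere.

Several ingredients are borrowed. The projection argument is a form of the Frobenius norm analysis of Broyden, Dennis, and Moré [2, 6]; Martínez [8] develops the projection viewpoint in general. The first inequality in the proof of Lemma 3.1 is standard in proximal point theory [11]. The preservation of two-sided matrix bounds by the BFGS update is used, for example, by Rodomanov and Nesterov [12]. The argument that Broyden resets stop is that of [10], and we reproduce it in full. Our bound on the Broyden matrices combines a known product formula [7, Chapter 7] with a comparison of trace and determinant, in the spirit of the BFGS analysis of Byrd and Nocedal [5]. Other quasi-Newton accelerations of proximal-type iterations include those of Themelis and Patrinos [13] and An [1]. These use line searches and do not cover the scheme considered here.

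Section 2 describes the algorithm. Section 3 contains the hypotheses, two lemmas, and the two theorems.

## 2 THE VARIABLE METRIC PROXIMAL POINT ALGORITHM

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with a unique zero $\bar z$. By Minty's theorem [9], $(I+cT)^{-1}$ is single-valued and everywhere defined for each $c>0$. Given parameters $c_k\ge1$, set

$$D_k=(I+c_kT)^{-1}-I .$$

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

**The Safeguarded VMPPA:** Choose $z^0$ and set $H_0=\hat H_0=I$. For $k\geq0$, compute $w^k\approx D_k(z^k)$ and set

$$z^{k+1}=z^k+H_kw^k .$$

For $k\ge1$, the matrix $H_k$ is obtained from a candidate $\hat H_k$ as follows. Choose $0.95\le\xi_k<1$ and

$$0\le\tilde\gamma_k\le\gamma_k:=\frac{\|D_k(z^k)\|}{2\|z^k-\bar z\|+3\|D_k(z^k)\|}.$$

Set $H_k=\hat H_k$ if

$$\|(I-\hat H_k)w^k\|\le\xi_k\tilde\gamma_k\|w^k\|, \tag{2.1}$$

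and set $H_k=I$ otherwise.

The candidates are specified in Section 3.3. They are built from the vectors

$$s^k=z^{k+1}-z^k,\qquad d^k=w^k-w^{k+1}.$$

Since $\gamma_k$ is undefined when $z^k=\bar z$, it is understood, as it is implicitly in [10], that the iteration does not terminate: $z^k\ne\bar z$ for all $k$.

## 3 SUPER-LINEAR CONVERGENCE

### 3.1 Hypotheses

**(A1)** $T^{-1}(0)=\{\bar z\}$, and there are a matrix $J$ and constants $C\ge0$ and $\epsilon>0$ such that

$$\|z-\bar z-Jv\|\le C\|v\|^2\quad\text{whenever } z\in T^{-1}(v)\text{ and }\|v\|\le\epsilon .$$

**(A2)** $\|w^k-D_k(z^k)\|\le\delta_k\|w^k\|$, where $\delta_k\ge0$ and $\sum_k\delta_k<\infty$.

**(A3)** For all large $k$, $c_k=\lambda>6\|J\|$ and $\xi_k\tilde\gamma_k\ge1/6$.

**Remark.** Hypothesis (A1) is implied by (H1) of [10], (A2) is the criterion $(\mathcal L)$ contained in (H2), and (A3) is (H4). The remaining assumptions of [10], namely the criterion $(\mathcal G)$ and (H3), are not needed.

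We write

$$e^k=z^k-\bar z,\qquad r_k=\|e^k\|,\qquad \eta_k=r_k+\delta_k+\delta_{k+1},\qquad M=I+\lambda^{-1}J .$$

Thus $\|M-I\|<1/6$, and $M$ is invertible. Estimates are asserted for all large $k$, with constants that do not depend on $k$. The notation $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$.

### 3.2 Linear Convergence and a Projection Lemma

The first lemma holds for any choice of the candidates.

**Lemma 3.1** *Under (A1)–(A3), the following hold for all large $k$.*

*(a) $r_{k+1}\le0.95\,r_k$. In particular, $\sum_k\eta_k<\infty$.*

*(b) $e^k+Mw^k=O(\eta_kr_k)$ and $s^k-Md^k=O(\eta_kr_k)$.*

*(c) $\|w^k\|\asymp\|s^k\|\asymp\|d^k\|\asymp r_k$.*

**Proof.** Put $u^k=D_k(z^k)$, so that $-u^k/\lambda\in T(z^k+u^k)$. Since $0\in T(\bar z)$, monotonicity gives $\langle e^k+u^k,u^k\rangle\le0$. Hence

$$\|e^k+u^k\|^2+\|u^k\|^2\le r_k^2 .$$

In particular $\|u^k\|\le r_k$. This gives $\gamma_k\le1/5$ and, by (A2), $w^k-u^k=O(\delta_kr_k)$.

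By (A3) we have $\gamma_k\ge1/6$, which is the same as $\|u^k\|\ge\frac23r_k$. Therefore $\|e^k+u^k\|\le\frac{\sqrt5}3r_k$. Whatever the outcome of the test (2.1), $\|s^k-w^k\|\le\frac15\|w^k\|$. Consequently

$$r_{k+1}\le\|e^k+u^k\|+\|w^k-u^k\|+\|s^k-w^k\|\le\Big(\frac{\sqrt5}3+\frac15+O(\delta_k)\Big)r_k .$$

Since $\frac{\sqrt5}3+\frac15<0.946$, this proves (a).

Now $u^k\to0$, so (A1) applies with $v=-u^k/\lambda$ and $z=z^k+u^k$. It yields $e^k+Mu^k=O(r_k^2)$, and so

$$e^k+Mw^k=O\big((r_k+\delta_k)r_k\big).$$

Subtracting this relation from the same relation at index $k+1$ completes (b).

Finally, (a) gives $0.05\,r_k\le\|s^k\|\le2r_k$. The rest of (c) follows from (b) and the invertibility of $M$. ■

**Lemma 3.2** *Let $\{E_k\}$ be a sequence in a Euclidean space with norm $|\cdot|$, and let $\Pi_k$ be orthogonal projections onto subspaces. If the numbers $a_k=|E_{k+1}-\Pi_kE_k|$ are summable, then $\{E_k\}$ is bounded and $\sum_k|E_{k+1}-E_k|^2<\infty$.*

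**Proof.** Since $|E_{k+1}|\le|E_k|+a_k$, the norms $|E_k|$ are bounded by some $K$. By the Pythagorean theorem,

$$|E_k-\Pi_kE_k|^2=|E_k|^2-|\Pi_kE_k|^2\le|E_k|^2-|E_{k+1}|^2+2Ka_k .$$

Sum over $k$, and use $|E_{k+1}-E_k|\le|E_k-\Pi_kE_k|+a_k$. ■

We apply this lemma to $n\times n$ matrices with the Frobenius inner product. If $Q$ is an orthogonal projection of $\mathbb R^n$, then the maps $E\mapsto QEQ$ and $E\mapsto EQ$ are idempotent and self-adjoint. Both are therefore orthogonal projections.

### 3.3 The Updates and Their Convergence

**BFGS Updating:** If $\langle d^k,s^k\rangle>0$, set

$$\hat H_{k+1}=\Big(I-\frac{s^k(d^k)^T}{\langle d^k,s^k\rangle}\Big)\hat H_k\Big(I-\frac{d^k(s^k)^T}{\langle d^k,s^k\rangle}\Big)+\frac{s^k(s^k)^T}{\langle d^k,s^k\rangle}. \tag{3.1}$$

Otherwise set $\hat H_{k+1}=\hat H_k$.

Multiplying out (3.1) gives the formula as written in [10]. The update satisfies the secant equation $\hat H_{k+1}d^k=s^k$. By induction, every $\hat H_k$ is symmetric positive definite: the quadratic form of the first term in (3.1) is nonnegative and is positive on nonzero vectors orthogonal to $s^k$, while that of the second term is positive on all other nonzero vectors.

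**Broyden Updating:** If $\langle s^k,H_kd^k\rangle\ne0$, set

$$\hat H_{k+1}=H_k+\frac{(s^k-H_kd^k)(s^k)^TH_k}{\langle s^k,H_kd^k\rangle}. \tag{3.2}$$

Otherwise set $\hat H_{k+1}=I$.

Suppose that $B_k=H_k^{-1}$ exists and $s^k\ne0$. By the Sherman–Morrison formula, the matrix

$$\hat B_{k+1}=B_k+\frac{(d^k-B_ks^k)(s^k)^T}{\|s^k\|^2} \tag{3.3}$$

is invertible exactly when $\langle s^k,H_kd^k\rangle\ne0$, and its inverse is then (3.2). By induction, every $H_k$ is invertible.

**Theorem 3.1** *Suppose that the safeguarded VMPPA is run with BFGS updating, that (A1)–(A3) hold, and that $J$ is symmetric. Then*

*(i) $\langle d^k,s^k\rangle>0$ for all large $k$,*

*(ii) the sequences $\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded,*

*(iii) $H_k=\hat H_k$ for all large $k$, and*

*(iv) $z^k\to\bar z$ and $\|z^{k+1}-\bar z\|/\|z^k-\bar z\|\to0$.*

**Proof.** The matrix $M$ is symmetric positive definite. Let $L=M^{1/2}$, and put

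$$X_k=L^{-1}\hat H_kL^{-1},\qquad y=Ld^k,\qquad p=L^{-1}s^k .$$

By Lemma 3.1, $y\ne0$ and $p=y+O(\eta_k\|y\|)$. Hence $\langle d^k,s^k\rangle=\langle y,p\rangle>0$ for large $k$, which is (i).

With $Q_k=I-yy^T/\|y\|^2$, formula (3.1) becomes

$$X_{k+1}=V_k^TX_kV_k+S_k, \tag{3.4}$$

where

$$V_k=I-\frac{yp^T}{\langle y,p\rangle}=Q_k+O(\eta_k),\qquad S_k=\frac{pp^T}{\langle y,p\rangle}=I-Q_k+O(\eta_k).$$

In particular, $\|V_k^TV_k+S_k-I\|\le K\eta_k<1$ for some constant $K$ and all large $k$.

Suppose that $\beta^{-1}I\preceq X_k\preceq\beta I$ with $\beta\ge1$. Since $S_k\succeq0$, (3.4) gives

$$\beta^{-1}(V_k^TV_k+S_k)\preceq X_{k+1}\preceq\beta\,(V_k^TV_k+S_k).$$

So $X_{k+1}$ obeys the same bounds as $X_k$, with $\beta/(1-K\eta_k)$ in place of $\beta$. As $\sum_k\eta_k<\infty$, both $\{X_k\}$ and $\{X_k^{-1}\}$ are bounded. This proves (ii), because $H_k$ is either $LX_kL$ or $I$.

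Since $\{X_k\}$ is bounded, (3.4) can be written as

$$X_{k+1}-I=Q_k(X_k-I)Q_k+O(\eta_k).$$

Lemma 3.2 then shows that $\hat H_{k+1}-\hat H_k\to0$.

We come to the main step. From $w^k=d^k+w^{k+1}$ and $\hat H_{k+1}d^k=s^k$ we obtain

$$(\hat H_k-M)w^k=(\hat H_k-\hat H_{k+1})w^k+(s^k-Md^k)+(\hat H_{k+1}-M)w^{k+1}. \tag{3.5}$$

The first two terms on the right are $o(r_k)$. Hence the bounded sequence $\alpha_k=\|(\hat H_k-M)w^k\|/r_k$ satisfies

$$\alpha_k\le o(1)+0.95\,\alpha_{k+1}.$$

Taking upper limits gives $\alpha_k\to0$. That is,

$$\hat H_kw^k=Mw^k+o(r_k). \tag{3.6}$$

Since $\|M-I\|<1/6$ and $\|w^k\|\asymp r_k$, it follows that $\|(I-\hat H_k)w^k\|\le\frac16\|w^k\|$ for large $k$. By (A3) the test (2.1) is passed, which is (iii). Then (3.6) and Lemma 3.1(b) give

$$e^{k+1}=e^k+\hat H_kw^k=e^k+Mw^k+o(r_k)=o(r_k),$$

which is (iv). ■

**Remark.** In [10], acceptance is deduced from the Dennis–Moré relation $(\hat H_k^{-1}-M^{-1})s^k=o(\|s^k\|)$. Display (3.8) of that paper does this by means of the equality $\|\hat H_kJ\hat H_k^{-1}\|=\|J\|$, but the spectral norm is not invariant under similarity. The deduction cannot be made one iteration at a time. For example, take

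$$M=\operatorname{diag}(1,\tfrac98),\qquad s=(1,\tfrac98)^T,\qquad v=(1,-1)^T,\qquad \hat H=M+8vv^T .$$

Then $\|M-I\|<1/6$ and $\hat H^{-1}s=M^{-1}s=(1,1)^T$. Yet $(\hat H-I)s=(-1,\tfrac{73}{64})^T$ is longer than $s$. Identity (3.5) avoids this difficulty by drawing on the later iterations.

**Theorem 3.2** *Suppose that the safeguarded VMPPA is run with Broyden updating, that (A1)–(A3) hold, and that $\lambda>16\|J\|$. Then*

*(i) for all large $k$, $\langle s^k,H_kd^k\rangle\ne0$ and $H_{k+1}$ is the matrix (3.2),*

*(ii) the sequences $\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded, and*

*(iii) $z^k\to\bar z$ and $\|z^{k+1}-\bar z\|/\|z^k-\bar z\|\to0$.*

**Proof.** Put $G=M^{-1}$ and $Q_k=I-s^k(s^k)^T/\|s^k\|^2$. The Neumann series gives $\|I-G\|<1/15$. Formula (3.3) can be written as

$$\hat B_{k+1}-G=(B_k-G)Q_k+\frac{(d^k-Gs^k)(s^k)^T}{\|s^k\|^2}. \tag{3.7}$$

By Lemma 3.1, the norm $a_k$ of the last term is $O(\eta_k)$. Choose $m$ so large that (A3) and these estimates are in force for $k\ge m$, and $\sum_{k\ge m}a_k\le1/105$.

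The two ways of departing from (3.2) both produce the identity matrix. So (i) holds if $H_j\ne I$ for all $j\ge m$. Suppose instead that $H_j=I$ for some $j\ge m$. Let $k\ge j$, and assume inductively that $B_i=\hat B_i$ for $j<i\le k$. Iterating (3.7) gives

$$\|\hat B_{k+1}-I\|\le2\|I-G\|+\sum_{i=j}^ka_i<\frac2{15}+\frac1{105}=\frac17 .$$

Thus $\hat B_{k+1}$ is invertible, so $\langle s^k,H_kd^k\rangle\ne0$. Moreover,

$$\|\hat H_{k+1}-I\|\le\frac{1/7}{1-1/7}=\frac16 .$$

The test (2.1) is passed, and $B_{k+1}=\hat B_{k+1}$. This proves (i).

By (i) and (3.7), Lemma 3.2 applies to $E_k=B_k-G$ for large $k$. Hence $\{B_k\}$ is bounded and $\sum_k\|B_k-B_{k+1}\|^2<\infty$. Since $B_ks^k=w^k$, formula (3.3) reduces to

$$B_k-B_{k+1}=\frac{w^{k+1}(s^k)^T}{\|s^k\|^2}. \tag{3.8}$$

By Lemma 3.1(c), the norm of this matrix is $\asymp\rho_k:=r_{k+1}/r_k$. Therefore $\sum_k\rho_k^2<\infty$, which proves (iii).

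It remains to bound $H_k=\det(H_k)\operatorname{adj}(B_k)$. As $\{B_k\}$ is bounded, it suffices to bound $|\det H_k|$. Multiplying (3.8) on the left by $H_{k+1}$ gives $H_{k+1}B_k=I+s^{k+1}(s^k)^T/\|s^k\|^2$. Hence

$$\det H_{k+1}=(1+t_k)\det H_k,\qquad t_k=\frac{\langle s^{k+1},s^k\rangle}{\|s^k\|^2}\to0 .$$

We have $s^{k+1}-Mw^{k+1}=e^{k+2}-(e^{k+1}+Mw^{k+1})$. So (3.8) and Lemma 3.1 give

$$t_k-\operatorname{tr}\big(M(B_k-B_{k+1})\big)=\frac{\langle s^{k+1}-Mw^{k+1},s^k\rangle}{\|s^k\|^2}=O(\rho_k\rho_{k+1}+\eta_{k+1}).$$

The right side is summable, and the traces telescope to a bounded quantity. Thus the partial sums of $\sum_kt_k$ are bounded. Since $0<1+t_k\le\exp(t_k)$ for large $k$, the determinants $\det H_k$ are bounded, and (ii) follows. ■
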